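# Relaxed Utility Maximization: a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biagini and Guasoni proved that utility maximization in a complete market on a Polish space has a solution for every initial endowment, if payoffs are allowed to be measures. Above a critical endowment, the excess is invested on a null set. Their hypotheses are the usual smoothness and Inada conditions, full support, finiteness of the dual function at one point, and two joint conditions (A) and (B) on the utility and the model.

We give an elementary proof of their theorem under the same hypotheses. An explicit construction shows that the candidate solutions are optimal, and one differentiation shows that there are no others. The relaxed functional need not be computed, and no duality or weak compactness theorem is used. The same construction also leads to a short proof of the integral representation of that functional.

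## 1 Introduction

Let $\Omega$ be a Polish space, and let $P$ and $Q$ be equivalent Borel probabilities on $\Omega$ with full support. Write $E=E_P$ and $Z=dQ/dP$. An agent with utility $U$ and endowment $x>0$, in a complete market with pricing measure $Q$, faces the problem

$$u(x)=\sup_{X\in C(x)}I_U(X),\qquad I_U(X)=E[U(X)],\qquad C(x)=\{X\in L^1_+(Q):E_Q[X]\le x\}.\tag{1}$$

The supremum need not be attained for large $x$ [KS99]. Following Biagini and Guasoni [BG08, BG11], identify $X$ with the measure $XQ$ of density $X$. This is an element of $rba(\Omega)=\mathcal C_b(\Omega)^*$, the space of bounded regular charges [DS67, IV.6.2], which carries the weak\* topology. We treat charges as functionals: $\mu(\Omega)=\mu(1)$, and $\mu\ge0$ means that $\mu(f)\ge0$ for all $f\ge0$. The finite positive measures form the subset $\mathcal M_+$.

The *relaxation* of $I_U$ is

$$\overline{I_U}(\mu)=\inf\{G(\mu)\mid G:rba(\Omega)\to[-\infty,\infty)\text{ is weak* u.s.c. and }G\ge I_U\text{ on }L^1(Q)\}.\tag{2}$$

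It is to be maximized over the weak\* closure $\overline C(x)$ of $C(x)$, or over the closed set

$$D(x)=\{\mu\in rba(\Omega)_+:\mu(\Omega)\le x\}\supseteq\overline C(x).$$

The main theorem of [BG08] is their Theorem 3.8, which incorporates their Proposition 3.6. (Numbering and comparisons refer to this preprint version.) It assumes a finiteness condition (0), a negligibility condition (A) and a compactness condition (B), all recalled below. It states that maximizers exist and are measures, and it describes all of them. This is Theorem 3.4 here.

The proof in [BG08] first computes $\overline{I_U}$. That step uses Rockafellar's interchange theorem, biconjugation, the Yosida–Hewitt decomposition, metrizability of weak convergence and Komlós' theorem. The maximization then uses Fenchel's duality theorem, the Banach–Alaoglu theorem, and separate arguments for uniqueness. The general theory of integral functionals on measures [Roc71, BV88, Per14, Per17] also centers on a representation formula, from which optimality conditions are deduced; see [Per17, Theorem 5].

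Our proof bypasses the representation. It rests on two observations.

1. If the classical optimal payoff for a multiplier $c$ has infinite price on an open set, then *any* amount can be invested on that set with a utility gain of at least $c$ per unit. This produces the optimal charges as limits of explicit payoffs.
2. Fenchel's inequality gives one upper bound for $\overline{I_U}(\mu)$ for each continuous multiplier. If $\mu$ is optimal, a *constant* multiplier gives the best bound. Differentiating at that constant determines the form of $\mu$.

Apart from monotone and dominated convergence, Theorem 3.4 needs only the Tietze and Riesz theorems, applied once to a compact set. The integral representation, which is the other principal result of [BG08], is reproved in Section 2.3 and is not used afterwards.

Several ingredients are known. The scalar duality for $u$ and the classical solution for small endowments are in [KS99, Theorem 2.0]. Gluing locally admissible multipliers by a partition of unity is a standard device; see [BV88] and [Per17, Theorem 7]. Optimizers made of a density and a singular excess also occur in entropy minimization [BL93, FLST10]. What we contribute is the direct argument.

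**Assumptions on the utility function.** The function $U:\mathbb R\to[-\infty,\infty)$ is concave and equals $-\infty$ on $(-\infty,0)$. On $(0,\infty)$ it is finite, strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$.

The conjugate $V(s)=\sup_a\{U(a)-sa\}$ is then convex, nonincreasing and infinite for $s<0$. On $(0,\infty)$ it is finite, with $V'=-(U')^{-1}$. Fenchel's inequality reads

$$U(a)\le V(s)+sa,\qquad\text{with equality if }a>0\text{ and }s=U'(a).\tag{3}$$

**Assumption 0.** The function $v(y)=E[V(yZ)]$ is finite at some $y_0>0$.

These assumptions are in force throughout. By (3), $U(X)^+$ is $P$-integrable for $X\in L^1(Q)$, and so is $V(gZ)^-$ for bounded $g$. The expectations below are therefore well defined.

## 2 The relaxed functional $\overline{I_U}$

### 2.1 Two preliminary Lemmata

For $y>0$ and for nonempty open $O\subseteq\Omega$, put

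$$X_y=(U')^{-1}(yZ),\qquad L(O)=\inf\{y>0:E[V(yZ)1_O]<\infty\},\qquad L=L(\Omega).$$

Thus $0\le L(O)\le L\le y_0$. Convexity of $V$ gives

$$(y-c)ZX_y\le V(cZ)-V(yZ)\le(y-c)ZX_c\qquad(0<c<y).\tag{4}$$

Set $J_V(g)=E[V(gZ)]$ and $\mathcal G=\{g\in\mathcal C_b(\Omega):J_V(g)<\infty\}$. The set $\mathcal G$ is convex and stable under finite minima. It contains every bounded continuous majorant of each of its elements. These elements are nonnegative, because $P$ has full support. For $\omega\in\Omega$ and $\nu\in rba(\Omega)_+$, define

$$\varphi(\omega)=\inf_{g\in\mathcal G}g(\omega),\qquad\Phi(\nu)=\inf_{g\in\mathcal G}\nu(g).$$

Every constant greater than $L$ belongs to $\mathcal G$, so

$$0\le\varphi\le L,\qquad0\le\Phi(\nu)\le L\,\nu(\Omega).\tag{5}$$

**Lemma 2.1.** *For all $\mu\in rba(\Omega)$ and $g\in\mathcal G$,*

$$\overline{I_U}(\mu)\le J_V(g)+\mu(g).\tag{6}$$

*Proof.* The right side is weak\* continuous in $\mu$, and by (3) it dominates $I_U$ on $L^1(Q)$. □

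The next Lemma is the first observation of the Introduction.

**Lemma 2.2.** *Let $X\in L^1_+(Q)$, $m\ge0$ and $0<\theta<1$, and let $O$ be nonempty and open. There is $Y\ge0$, vanishing outside $O$, such that*

$$E_Q[Y]=m,\qquad I_U(X+Y)\ge I_U(X)+\theta L(O)\,m.$$

*Proof.* If $L(O)=0$, take $Y=m1_O/Q(O)$. Otherwise let $c=\theta L(O)$. Then $E[V(cZ)1_O]=\infty$, so (4) with $y=y_0$ gives $E_Q[X_c1_O]=\infty$. Hence $R=(X_c-X)^+1_O$ has infinite $Q$-mean. Choose $n$ with $E_Q[R\wedge n]>m$, and scale $R\wedge n$ down to a function $Y$ of $Q$-mean $m$.

Where $Y>0$ we have $X+Y\le X_c$, and therefore $U'(X+Y)\ge cZ$. By concavity, $U(X+Y)\ge U(X)+cZY$. Take expectations. □

### 2.2 A lower bound for $\overline{I_U}$

**Proposition 2.3.** *For $X\in L^1_+(Q)$ and $\nu\in rba(\Omega)_+$,*

$$\overline{I_U}(XQ+\nu)\ge I_U(X)+\Phi(\nu).\tag{7}$$

*Moreover, $\overline C(x)=D(x)$ for every $x>0$.*

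*Proof.* Fix a finite set $F\subset\mathcal C_b(\Omega)$ and $0<\epsilon<1$. Take a continuous partition of unity $\alpha_1,\dots,\alpha_n$ such that each $f\in F$ oscillates by at most $2\epsilon$ on each set $O_j=\{\alpha_j>0\}\ne\emptyset$. For a single $f$, the nonzero functions among $(1-|f/\epsilon-k|)^+$, $k\in\mathbb Z$, will do. For several, take the nonzero products.

For $\delta>0$, the function $g=\sum_j(L(O_j)+\delta)\alpha_j$ lies in $\mathcal G$. Indeed, $V(gZ)\le\sum_j\alpha_jV((L(O_j)+\delta)Z)$, and each summand is integrable. Letting $\delta\downarrow0$ gives

$$\Phi(\nu)\le\sum_jL(O_j)\,\nu(\alpha_j).$$

Apply Lemma 2.2 successively on $O_1,\dots,O_n$, with masses $\nu(\alpha_j)$ and $\theta=1-\epsilon$. The sum $Y=\sum_jY_j$ of the added payoffs satisfies

$$E_Q[Y]=\nu(\Omega),\qquad I_U(X+Y)\ge I_U(X)+(1-\epsilon)\Phi(\nu).$$

For $f\in F$, both $E_Q[fY_j]$ and $\nu(f\alpha_j)$ lie between $\nu(\alpha_j)\inf_{O_j}f$ and $\nu(\alpha_j)\sup_{O_j}f$. Hence $|E_Q[fY]-\nu(f)|\le2\epsilon\,\nu(\Omega)$.

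As $F$ increases and $\epsilon\downarrow0$, the net $(X+Y)Q$ therefore converges weak\* to $XQ+\nu$. Upper semicontinuity of each $G$ in (2) gives (7). Taking $X=0$ and $\nu\in D(x)$ shows that $D(x)\subseteq\overline C(x)$. □

### 2.3 The integral representation

Section 3 does not depend on this subsection.

By the Lebesgue and Yosida–Hewitt decompositions, each $\mu\in rba(\Omega)_+$ can be written as $XQ+\mu_s+\mu_p$. Here $X\in L^1_+(Q)$, the measure $\mu_s\ge0$ is carried by a $Q$-null Borel set $N$, and $\mu_p\ge0$ is a purely finitely additive regular charge, which vanishes on compact sets [DS67, III.7.8 and III.5.13]. Put

$$W(\omega,a)=\sup_{0\le z\le a}\{U(z)+(a-z)\varphi(\omega)Z(\omega)\}.$$

In this subsection we normalize $U(0)=U(0+)$. This is implicit in [BG08], since the formula below would otherwise fail at $\mu=0$.

**Proposition 2.4** ([BG08, Section 2.2]). *For $\mu=XQ+\mu_s+\mu_p\in rba(\Omega)_+$,*

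$$\overline{I_U}(\mu)=E[W(\cdot,X)]+\int\varphi\,d\mu_s+\Phi(\mu_p).\tag{8}$$

*If $\varphi=0$ a.s., then $W(\cdot,X)=U(X)$ a.s. Outside $rba(\Omega)_+$, $\overline{I_U}=-\infty$.*

*Proof.* The second assertion is clear. For the third, choose $f\ge0$ with $\mu(f)<0$, take $g=y_0+nf$ in (6), and let $n\to\infty$.

To prove (8), use the conventions $U'(0)=(U')^{-1}(0)=\infty$ and set

$$r=U'(X)/Z,\qquad X^\circ=X\wedge(U')^{-1}(\varphi Z),\qquad\psi(s)=V(sZ)+sZX.$$

The function $\psi$ decreases up to $r$ and increases afterwards. Hence

$$W(\cdot,X)=U(X^\circ)+(X-X^\circ)\varphi Z=\inf_{s>\varphi}\psi(s),\tag{9}$$

because all three terms equal $U(X)$ where $r\ge\varphi$, and equal $\psi(\varphi)$ where $r<\varphi$.

*Lower bound.* Apply (7) to $X^\circ$ and $\nu=\mu-X^\circ Q$, and note that $\Phi(\nu)\ge E_Q[(X-X^\circ)\varphi]+\int\varphi\,d\mu_s+\Phi(\mu_p)$.

*Upper bound.* We combine the Lusin argument of [Per14, Theorem 3] with the cutoff idea of [BG08, Proposition 2.5]. Let $f\in\mathcal G$, and let $b$ be Borel with $f\le b\le k$ for a constant $k$. By Lusin's theorem, $b$ is continuous on compact sets $K_n$ with $(Q+\mu_s)(K_n^c)\le2^{-n}$. By regularity, there are open sets $O_n\supseteq K_n$ with $\mu_p(O_n)\le2^{-n}$.

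Tietze's theorem and truncation give continuous $b_n$ with $f\le b_n\le k$, equal to $b$ on $K_n$ and to $f$ outside $O_n$. Then $b_n\in\mathcal G$, $b_n\to b$ $(Q+\mu_s)$-a.e., and $\mu_p(b_n)\to\mu_p(f)$. Since $V(kZ)\le V(b_nZ)\le V(fZ)$, dominated convergence in (6) yields

$$\overline{I_U}(\mu)\le E[\psi(b)]+\int b\,d\mu_s+\mu_p(f).\tag{10}$$

There are $f_k\in\mathcal G$ with $f_k\downarrow\varphi$ and $\mu_p(f_k)\downarrow\Phi(\mu_p)$. Indeed, for each rational $q$, countably many of the open sets $\{g<q\}$, $g\in\mathcal G$, cover $\{\varphi<q\}$. List these functions together with a minimizing sequence for $\Phi(\mu_p)$, and take successive minima.

For $k\ge\|f_1\|_\infty$, apply (10) with $f=f_k$, taking $b=f_k$ on $N$ and $b=f_k\vee(r\wedge k)$ elsewhere. Then $\psi(b)=\min_{[f_k,k]}\psi$ a.s. These integrable functions decrease, as $k\to\infty$, to a limit at most $W(\cdot,X)$, by (9). Monotone convergence completes the proof. □

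## 3 Utility maximization

### 3.1 The scalar multiplier

The following facts are classical.

**Lemma 3.1.** *On $(L,\infty)$ the function $v$ is differentiable, and $-v'(y)=E_Q[X_y]$. This is a continuous, strictly decreasing bijection onto $(0,x_M)$, where $x_M:=-\lim_{y\downarrow L}v'(y)\in(0,\infty]$. If $x_M<\infty$, then $L>0$, $E_Q[X_L]=x_M$ and $v(L)<\infty$.*

*Proof.* The left inequality in (4), with $L<c<y$, gives $X_y\in L^1(Q)$. Pointwise, $X_y$ decreases strictly and continuously from $\infty$ to $0$ as $y$ runs over $(0,\infty)$. By dominated convergence, $E_Q[X_y]$ is continuous and strictly decreasing on $(L,\infty)$, with limit $0$. By (4) it equals $-v'(y)$.

Monotone convergence gives $x_M=\infty$ if $L=0$, and $x_M=E_Q[X_L]$ if $L>0$. If $x_M<\infty$, the right inequality in (4) with $c=L$ gives $v(L)<\infty$. □

For $x>0$ define

$$y(x)=\begin{cases}(v')^{-1}(-x)&\text{if }x<x_M,\\ L&\text{if }x\ge x_M,\end{cases}\qquad X^*(x)=X_{y(x)},\qquad m(x)=(x-x_M)^+.$$

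When $x$ is fixed we write $y$, $X^*$ and $m$. Then $y>0$, $v(y)<\infty$, $E_Q[X^*]=x-m$ and $ym=Lm$. The equality case of (3) gives

$$v(y)+xy=I_U(X^*)+Lm.\tag{11}$$

### 3.2 The maximization via a first order condition

The next Proposition treats all endowments at once. It needs neither (A) nor (B).

**Proposition 3.2.** *For every $x>0$,*

$$u(x)=\sup_{D(x)}\overline{I_U}=\min_{c\ge L}\{v(c)+xc\}=v(y)+xy=I_U(X^*)+Lm.\tag{12}$$

*The maximizers of $\overline{I_U}$ on $D(x)$ are exactly the charges $X^*Q+\nu$ with*

$$\nu\ge0,\qquad\nu(\Omega)=m,\qquad\Phi(\nu)=Lm.\tag{13}$$

*Proof.* Use Lemma 2.2 with $O=\Omega$ and $\theta\uparrow1$, and then (6) with constant $g$:

$$I_U(X^*)+Lm\le u(x)\le\sup_{D(x)}\overline{I_U}\le\inf_{c\ge L}\{v(c)+xc\}\le v(y)+xy.$$

The two ends agree by (11), which proves (12). If $\nu$ satisfies (13), then $X^*Q+\nu$ lies in $D(x)$, and it is a maximizer by (7).

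Conversely, let $\mu$ be a maximizer and put $\nu=\mu-X^*Q$. By (6) and (12),

$$J_V(g)+\mu(g)\ge v(y)+xy\qquad(g\in\mathcal G).$$

The choice $g=y$ gives $\mu(\Omega)=x$, that is, $\nu(\Omega)=m$. Now fix $g\in\mathcal G$ and apply the inequality to $g_t=y+t(g-y)\in\mathcal G$, where $0<t\le1$:

$$E\left[\frac{V(g_tZ)-V(yZ)}t\right]+\mu(g-y)\ge0.$$

The quotient is integrable at $t=1$. By convexity it decreases to $-(g-y)ZX^*$ as $t\downarrow0$. Monotone convergence yields

$$\nu(g-y)\ge0\qquad(g\in\mathcal G).\tag{14}$$

Taking $g=y+f$ with $f\in\mathcal C_b(\Omega)_+$ shows that $\nu\ge0$. Taking the infimum over $g$ shows that $\Phi(\nu)\ge ym=Lm$, and (5) gives equality. □

It remains to interpret (13). This is where the two remaining hypotheses of [BG08] enter.

**Assumption A.** $\varphi=0$ $P$-a.s.

**Assumption B.** For some sequence $g_k\in\mathcal G$ with $g_k\downarrow\varphi$ pointwise, the number $h=\lim_k\|g_k\|_\infty$ has the following property. Either $h=0$, or $K^*=\{g_{k^*}\ge h-\epsilon^*\}$ is compact for some $k^*$ and some $\epsilon^*>0$.

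The first assertion of the next Lemma, with its short proof, comes from [BG08, Lemma 3.5].

**Lemma 3.3.** *Under Assumption B, $\max\varphi=L=h$. If moreover $L>0$, then a charge $\nu\ge0$ satisfies $\Phi(\nu)=L\nu(\Omega)$ if and only if it is a measure with $\operatorname{supp}\nu\subseteq\operatorname{argmax}\varphi$.*

*Proof.* The constants $\|g_k\|_\infty$ lie in $\mathcal G$, so $0\le\varphi\le L\le h$. This settles the case $h=0$. If $h>0$ and $k\ge k^*$, then $\sup g_k\ge h$, while $g_k<h-\epsilon^*$ outside $K^*$. The sets $\{g_k\ge h\}$ are therefore nonempty, compact and decreasing. At a common point we have $\varphi\ge h$, which proves the first assertion.

If $\nu$ is a measure supported in $\{\varphi=L\}$, then $\nu(g)\ge L\nu(\Omega)$ for all $g\in\mathcal G$. By (5), $\Phi(\nu)=L\nu(\Omega)$.

Conversely, assume this equality. For $g\in\mathcal G$ and $\delta>0$ we have $g\wedge(L+\delta)\in\mathcal G$. Letting $\delta\downarrow0$ gives $\nu(g\wedge L)\ge L\nu(\Omega)$, that is,

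$$\nu\big((L-g)^+\big)=0\qquad(g\in\mathcal G).\tag{15}$$

Since $(L-g_{k^*})^+\ge\epsilon^*$ outside $K^*$, every $f\in\mathcal C_b(\Omega)$ satisfies

$$|f|\le\max_{K^*}|f|+\frac{\|f\|_\infty}{\epsilon^*}(L-g_{k^*})^+,\qquad\text{and hence}\qquad|\nu(f)|\le\nu(\Omega)\max_{K^*}|f|.$$

So $\nu(f)$ depends only on the restriction of $f$ to $K^*$. By the Tietze and Riesz theorems, $\nu$ is a measure on $K^*$. By (15), each open set $\{g<L\}$ is $\nu$-null and thus misses $\operatorname{supp}\nu$. The union of these sets is $\{\varphi<L\}$. □

**Theorem 3.4** ([BG08, Theorem 3.8 and Proposition 3.6]). *Suppose that Assumptions 0, A and B hold.*

**a.** *The function $u$ is finite, concave and nondecreasing on $(0,\infty)$, and*

$$u(x)=\max_{\mu\in\overline C(x)}\overline{I_U}(\mu).$$

**b.** *Write $\mu=\mu_a+\mu_s$ for the Lebesgue decomposition of a measure with respect to $Q$. Then*

$$u(x)=\max_{\mu\in D(x)}\overline{I_U}(\mu)=\max_{\mu\in\mathcal M_+,\ \mu(\Omega)\le x}\left\{E\Big[U\Big(\frac{d\mu_a}{dQ}\Big)\Big]+\int\varphi\,d\mu_s\right\}=\min_{c\ge L}\{v(c)+xc\}.$$

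*The three maximization problems in* a *and* b *have the same solutions. Every solution $\mu^*$ is a measure of mass $x$, with $\operatorname{supp}\mu_s^*\subseteq\operatorname{argmax}\varphi$.*

**c.** *The solutions are as follows.*

1. *If $x<x_M$, the unique solution is $X^*(x)Q$, where $X^*(x)=(U')^{-1}(y(x)Z)$ and $y(x)=(v')^{-1}(-x)$. The function $u$ is strictly concave on $(0,x_M)$.*
2. *If $x_M<\infty$, then $L>0$. For $x=x_M$ the unique solution is $X^*(x_M)Q$, where $X^*(x_M)=(U')^{-1}(LZ)$. For $x>x_M$ the solutions are exactly the $\mu^*\in\mathcal M_+$ with*
$$\mu_a^*=X^*(x_M)Q,\qquad\mu_s^*(\Omega)=x-x_M,\qquad\operatorname{supp}\mu_s^*\subseteq\operatorname{argmax}\varphi.$$

*Finally,*

$$u(x)=\begin{cases}E[U(X^*(x))]&\text{if }0<x\le x_M,\\ u(x_M)+L(x-x_M)&\text{if }x>x_M.\end{cases}$$

*Proof.* **The solutions.** By Proposition 2.3, $\overline C(x)=D(x)$. By Proposition 3.2, the maximizers of $\overline{I_U}$ on this set are the charges $X^*Q+\nu$ satisfying (13).

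If $x\le x_M$, then $m=0$, and (13) says that $\nu=0$.

If $x>x_M$, then $L>0$ by Lemma 3.1. By Lemma 3.3, (13) says that $\nu$ is a positive measure of mass $x-x_M$ supported in $\operatorname{argmax}\varphi=\{\varphi=L\}$. This set is nonempty, so such measures exist. It is $Q$-null by Assumption A, so they are singular.

**The problem over measures.** For $\mu\in\mathcal M_+$, let $H(\mu)$ be the objective of the maximization over $\mathcal M_+$ in b. Since $\Phi(\mu_s)\ge\int\varphi\,d\mu_s$, inequality (7) gives $H\le\overline{I_U}$. At each solution just found, $H=I_U(X^*)+Lm=u(x)$. So $H$ has the same maximum and the same maximizers as $\overline{I_U}$.

**The value function.** All the formulas for $u$ now follow from (12). In particular, $u$ is finite. As an infimum of nondecreasing affine functions, it is concave and nondecreasing. Also by (12), $y(x)$ is a supergradient of $u$ at $x$. It is strictly decreasing on $(0,x_M)$, so $u$ is strictly concave there. □

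*Remark 3.5.* Since $\overline{I_U}$ is u.s.c. and dominates $I_U$, every weak\* cluster point of a maximizing sequence for (1) is one of these solutions.

## 4 An example

A one-sided version of [BG08, Example 4.2] shows Lemma 2.2 at work. Let $\Omega=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers, and take

$$V(s)=e^{1/s},\qquad P(\{n\})=an^{-3}e^{-n},\qquad P(\{\infty\})=0,\qquad Z(n)=b/n,$$

where $a$ and $b$ are normalizing constants. Then $L=1/b$ and $\varphi=L1_{\{\infty\}}$, and Assumptions 0, A and B hold. The price of $X_c$ on the state $n$ is

$$Q(\{n\})X_c(n)=\frac{ab}{n^2}\Big(\frac Lc\Big)^2e^{n(L/c-1)}.$$

For $c=L$ these prices sum to $x_M=ab\pi^2/6$. For every $c<L$ they tend to infinity with $n$. A single distant state can therefore absorb any excess $x-x_M>0$, with a utility gain of at least $c$ per unit. Hence the payoffs

$$X_L+\frac{x-x_M}{Q(\{n\})}1_{\{n\}}$$

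form a maximizing sequence. They converge weak\* to the unique solution $X_LQ+(x-x_M)\delta_\infty$.

## References

[BG08] S. Biagini and P. Guasoni. *Relaxed Utility Maximization.* Preprint, July 15, 2008.

[BG11] S. Biagini and P. Guasoni. *Relaxed utility maximization in complete markets.* Math. Finance 21/4, 2011.

[BL93] J. M. Borwein and A. S. Lewis. *Partially-finite programming in $L_1$ and the existence of maximum entropy estimates.* SIAM J. Optim. 3, 248–267, 1993.

[BV88] G. Bouchitté and M. Valadier. *Integral representation of convex functionals on a space of measures.* J. Funct. Anal. 80, 398–420, 1988.

[DS67] N. Dunford and J. Schwartz. *Linear Operators: Part I.* Wiley, 1967.

[FLST10] S. Fornaro, S. Lisini, G. Savaré and G. Toscani. *Measure valued solutions of sub-linear diffusion equations with a drift term.* arXiv:1009.4305, 2010.

[KS99] D. Kramkov and W. Schachermayer. *The asymptotic elasticity of utility functions and optimal investment in incomplete markets.* Ann. Appl. Probab. 9/3, 904–950, 1999.

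[Per14] A.-P. Perkkiö. *Continuous essential selections and integral functionals.* Set-Valued Var. Anal. 22/1, 45–58, 2014.

[Per17] A.-P. Perkkiö. *Conjugates of integral functionals on continuous functions.* arXiv:1701.03745, 2017.

[Roc71] R. T. Rockafellar. *Integrals which are convex functionals, II.* Pacific J. Math. 39, 439–469, 1971.
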